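# The least favourable asymptotic null distribution of likelihood ratio tests for genetic linkage in multivariate variance components models

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood ratio test for linkage of $k$ traits to a pleiotropic locus has an asymptotic null distribution that depends on unknown polygenic and environmental covariances. Han and Chang showed that the chi-square mixture once used for this test is wrong, and proposed simulating the limit at estimated nuisance parameters. We determine the worst case exactly. For sib-pairs, or fully informative sibships of a common size, the limit is stochastically no larger than the squared positive part of the largest eigenvalue of a $k\times k$ Gaussian orthogonal ensemble matrix. This holds for every $k$, at every threshold, with equality precisely when the two covariance matrices are proportional. The resulting P value needs no nuisance parameters and no simulation, and in the far tail the true P value is at least 97% of it. We also prove that the old mixture never overstates the P value, and that in the limit the major gene variances are estimated either all zero or all positive.

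# 1. Introduction and main results

Multivariate variance components methods test whether one locus affects several quantitative traits. Under complete pleiotropy, the covariance matrix contributed by the locus has rank at most one. The null distribution of the likelihood ratio statistic (LRT) was long taken to be that of a variable $B_k$ with the mixture law $\sum_{j=0}^k 2^{-k}\binom kj\chi^2_j$ (Amos *and others*, 2001).

Han and Chang (2008) showed that this is incorrect. Let $\nu$ be the number of major gene variances estimated positive. For two traits and an identity information matrix they proved that $\nu\in\{0,2\}$ almost surely in the limiting problem. Their simulations for $k\le5$ indicated that $\nu\in\{0,k\}$, that the mixture is anticonservative, and that the true limit varies with the nuisance parameters.

Morris *and others* (2009) derived the limit in a special case, found it to be a good approximation in many others, and gave an efficient simulation method. When the information is orthogonally invariant, limits of this kind are known to be functions of the eigenvalues of a Gaussian matrix (Amemiya *and others*, 1990; Kuriki, 1993). Concordet (2026) obtained least favourable distributions for semidefinite rank tests. His comparisons are between the ranks allowed by a composite null hypothesis, and assume invariant information or corank one. The linkage model does not in general have invariant information. To our knowledge, its worst case over the nuisance parameters has not been determined.

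A $k\times k$ *GOE matrix* is symmetric, with independent $N(0,1)$ entries on the diagonal and $N(0,\frac12)$ entries above it. Let $T_k^*$ be the square of the positive part of its largest eigenvalue. Let $G$ and $E$ be the polygenic and environmental covariance matrices.

**Theorem.** *Let $k\ge2$. Under the null hypothesis in the model of Section 2.1, LRT converges in distribution to a variable $T$ with the following properties.*

*(a) For every $t\ge0$,*
$$\mathbb P(T>t)\le \mathbb P(T_k^*>t).$$
*If $G$ is proportional to $E$, equality holds for all $t$. Otherwise the inequality is strict for all $t>0$.*

*(b) For every $t\ge 0$, $\ \mathbb P(T>t)\ge\mathbb P(B_k>t)$.*

*(c) There is a constant $\kappa\in(0.97,1]$, depending on the model, such that as $t\to\infty$,*
$$\frac{\mathbb P(T>t)}{\mathbb P(T^*_k>t)}\to\kappa,\qquad \frac{\mathbb P(T>t)}{\mathbb P(B_k>t)}\to 2^{3(k-1)/2}\kappa .$$

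*(d) In the limiting problem, $\nu\in\{0,k\}$ almost surely.*

The main result is the inequality in (a). The equality case alone is the known invariant calculation. Parts (b) and (d) prove, for all $k$ and for the actual information matrix, what Han and Chang observed by simulation.

Section 2 describes the limiting problem. Section 3 gives an exact formula for its density and proves (b)–(d). Section 4 proves (a), and Section 5 applies it to P values.

# 2. Background

## 2.1. *The variance components model*

We observe independent families of $s\ge2$ siblings, with $k$ traits per sibling. Each family has an $s\times s$ positive semidefinite matrix $\Pi$ of estimated identity by descent proportions, with unit diagonal. These matrices are identically distributed and take finitely many values, with mean $K=(I+\mathbf 1\mathbf 1^T)/2$. The entries of $\Delta=\Pi-K$ above the diagonal are uncorrelated and have a common positive variance. This covers sib-pairs with complete or partial marker information, and larger sibships with complete information.

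Given $\Pi$, the traits are normal with unknown means and covariance
$$\Pi\otimes A+K\otimes G+I\otimes E .$$
The true $G$ and $E$ are positive definite. We test $A=0$ against $A\in\{aa^T:a\in\mathbb R^k\}$ as the number of families grows.

## 2.2. *The limiting Gaussian problem*

Put $\omega=\arctan\frac12$. For $\phi\in[0,\omega]^k$ let $c_{ij}=\cos(\phi_i-\phi_j)$. Let $W$ be symmetric with independent entries $W_{ii}\sim N(0,c_{ii})$ and $W_{ij}\sim N(0,c_{ij}/2)$ for $i<j$. Define
$$\sigma(a)^2=\sum_{i,j}c_{ij}a_i^2a_j^2,\qquad S=S(W)=\max_{a\ne0}\frac{a^TWa}{\sigma(a)} .\tag{1}$$
Replacing $c_{ij}$ by $r_ir_jc_{ij}$, with all $r_i>0$, does not change the law of $S$. If $\phi$ is constant, $S$ is the largest eigenvalue of a GOE matrix.

**Lemma 1.** *Let $g_1,\dots,g_k$ be the eigenvalues of $E^{-1}G$, and let $\tan\phi_i=g_i/(2+sg_i)$. Then LRT converges in distribution to $T=\max(S,0)^2$. The vector $\phi$ is constant exactly when $G$ is proportional to $E$.*

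*Proof.* A linear transformation of the traits makes $E=I$ and $G=\operatorname{diag}(g_i)$, and preserves the cone $\{aa^T\}$. Since $\mathbb E\Delta=0$, the score for the covariance direction $\Delta\otimes A$ is orthogonal to all nuisance scores. It is therefore the efficient score for $A$. Its variance is
$$\tfrac12\sum_{i,j}A_{ij}^2\,\mathbb E\operatorname{tr}(V_i^{-1}\Delta V_j^{-1}\Delta),\qquad V_i=I+g_iK .$$
Here $V_i^{-1}$ is a positive multiple of $I-x_i\mathbf 1\mathbf 1^T$, where $x_i=g_i/\{2+(s+1)g_i\}$. The assumption on $\Delta$ gives
$$\mathbb E\operatorname{tr}\Delta^2=\mathbb E|\Delta\mathbf 1|^2=\tfrac12\mathbb E(\mathbf 1^T\Delta\mathbf 1)^2 .$$
Hence the expected trace equals $(1-x_i)(1-x_j)+x_ix_j$, up to positive factors $r_ir_j$. As $x_i/(1-x_i)=\tan\phi_i<\frac12$, rescaling the traits turns the efficient information into $\sum c_{ij}A_{ij}^2$.

The data consist of finitely many Gaussian samples whose covariances determine $(A,G,E)$ linearly. So the maximum likelihood estimators are consistent. Chernoff's theorem (Self and Liang, 1987; Drton, 2009) now gives the limit
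$$\max_{A=aa^T}\Big\{2\operatorname{tr}(WA)-\sum_{i,j} c_{ij}A_{ij}^2\Big\}=\max(S,0)^2 .\tag{2}$$
Finally, $\phi_i$ is strictly increasing in $g_i$. ∎

## 2.3. *Gaussian inequalities*

We use three standard facts.

- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
- **Slepian and Sudakov–Fernique** (Ledoux and Talagrand, 1991, Chapter 3). Of two centred Gaussian processes with equal variances, the one with smaller covariances has the stochastically larger supremum. Of any two centred Gaussian processes, the one with larger increment variances has the larger expected supremum.
- **Hargé (2004).** If $Y$ has a log-concave density with respect to the law of a Gaussian vector $Y'$, then $\mathbb EF(Y-\mathbb EY)\le\mathbb EF(Y'-\mathbb EY')$ for every convex $F$.

# 3. Geometry of the limiting problem

## 3.1. *A change of variables*

Let $M_\psi=\operatorname{diag}\cos(\phi_i-\psi)$ and $N_\psi=\operatorname{diag}\sin(\phi_i-\psi)$. As $\psi$ varies, these matrices span a space $\mathcal P$ of dimension at most two. Since $\sigma(a)$ is the length of $\sum_i a_i^2(\cos\phi_i,\sin\phi_i)$, we have $\sigma(a)=\max_\psi a^TM_\psi a$. The maximum is attained at the unique $\psi\in[\min\phi_i,\max\phi_i]$ with $a^TN_\psi a=0$.

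For a unit vector $f$, let $\psi=\psi(f)$ be the unique root in that interval of $\sum_i f_i^2\tan(\phi_i-\psi)=0$. It is smooth in $f$ and $\phi$. Write $M=M_\psi$ and
$$\xi=\operatorname{diag}\tan(\phi_i-\psi),\qquad e=\xi f,\qquad m=|e|^2,\qquad m_3=e^T\xi e .$$
Thus $e\perp f$. The diagonal entries of $\xi$ lie in an interval of length $\tan\omega=\frac12$ containing $0$. Under the weights $f_i^2$ they have mean $0$ and variance $m$. Therefore
$$\|\xi\|\le\tfrac12,\qquad m\le\tfrac1{16},\qquad |m_3|\le m/2 .\tag{3}$$
Let $Q=I-ff^T$. For a matrix $C$ write $C_0=QCQ$, regarded as an operator on $f^\perp$. Note that $\operatorname{tr}\xi_0=\operatorname{tr}\xi$. Differentiating $f^T\xi f=0$, with $\partial_\psi\xi=-(I+\xi^2)$, gives $\dot\psi=2e^T\dot f/(1+m)$ and $Q\dot e=\xi_0\dot f-\dot\psi\,\xi_0e$. So on the unit sphere,
$$\nabla\psi=\frac{2e}{1+m},\qquad \nabla m=2\xi_0e-\frac{4m_3e}{1+m},\qquad \operatorname{div}e=\operatorname{tr}\xi-\frac{2m_3}{1+m}.\tag{4}$$

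Let $\mathcal O$ be the set of symmetric matrices $X$ whose largest eigenvalue $u$ is positive and simple. Let $\pm f$ be the corresponding unit eigenvector. Then $Y=uI-X$ vanishes on $f$ and is positive definite on $f^\perp$. Inverses, determinants and adjugates of $Y$ are taken on $f^\perp$. Define
$$\Theta(X)=M^{1/2}XM^{1/2},\qquad h(Y)=\det(Y+2uee^T)\,\mathbf 1\{Y\succ0\}.$$

For fixed $\psi$, let $\gamma_\psi$ be the density of $M_\psi^{-1/2}WM_\psi^{-1/2}$ with respect to its upper triangular entries. This Gaussian matrix has covariance operator $C\mapsto C+\xi C\xi$. Hence $\nabla\log\gamma_\psi(X)=-Z$, where
$$Z+\xi Z\xi=X .$$
When $W=\Theta(X)$, we also have $Z=M^{1/2}(W/c)M^{1/2}$, with entrywise division.

For fixed $(u,f)$, abbreviate $\gamma=\gamma_{\psi(f)}(uI-Y)$. Define
$$[F]=\int F\,h\,\gamma\,dY,\qquad p=[1],\qquad d\lambda=\frac{df}{2(1+m)},$$
where $Y$ ranges over symmetric operators on $f^\perp$ and $df$ is surface measure on the sphere.

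The next lemma gives a formula of Kac–Rice type (Azaïs and Wschebor, 2009). Its part (ii) is related to the convexity theorem of Brickman (1961).

**Lemma 2.** *(i) $\Theta$ is a diffeomorphism from $\mathcal O$ onto an open set. Moreover $S(\Theta(X))=u$, and the maximum in (1) is attained only at multiples of $a=M^{-1/2}f$.*

*(ii) For almost every $W$, all $W'\in W+\mathcal P$ with $S(W')>0$ belong to $\Theta(\mathcal O)$.*

*(iii) For integrable $F(u,f,Y)$, even in $f$,*
$$\mathbb E(F;\,S>0)=\int_0^\infty\!\!\int[F]\,d\lambda\,du .$$

*Proof.* If $W=\Theta(X)$, then $b^TWb\le u\,b^TMb\le u\sigma(b)$ for all $b$. Equality holds throughout exactly when $b$ is a multiple of $a$. So $W$ determines the direction of $a$, hence $\psi$, hence $X$. Thus $\Theta$ is injective.

A variation $\dot X$ gives $\dot u=f^T\dot Xf$ and $\dot f=Y^{-1}Q\dot Xf$, and
$$\dot W=M^{1/2}\{\dot X+\dot\psi C\}M^{1/2},\qquad C=\tfrac12(\xi X+X\xi),\qquad Cf=ue-\tfrac12Ye .\tag{5}$$
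The map in braces is a rank-one perturbation of the identity. Its determinant is $1$ plus the value of $\dot\psi$ at $\dot X=C$, which is
$$1+\frac{2e^T(uY^{-1}e-e/2)}{1+m}=\frac{1+2ue^TY^{-1}e}{1+m}>0 .$$
This proves (i).

Symmetric matrices of corank at least two form finitely many manifolds of codimension at least three. So for almost every $W$, the set $W+\mathcal P$ avoids them. For $W'$ in this set, the largest eigenvalue of $M_\psi^{-1/2}W'M_\psi^{-1/2}$ is simple for every $\psi\in[\min\phi_i,\max\phi_i]$. It is positive if $S(W')>0$. For its unit eigenvector $f$, the sum $\sum_if_i^2\tan(\phi_i-\psi)$ is continuous in $\psi$, nonnegative at the left endpoint and nonpositive at the right. At a zero of this sum we obtain $W'\in\Theta(\mathcal O)$. This proves (ii).

Finally, $dX=\frac12\det Y\,du\,df\,dY$, the factor $\frac12$ accounting for $\pm f$. Multiplying by the determinant above gives (iii). ∎

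In particular, $\mathbb P(S>u)$ is smooth in $\phi$ and in $u>0$.

## 3.2. *Mixing probabilities*

*Proof of (d).* The maximizer in (2) is $0$ if $S\le0$. If $S>0$, it is almost surely a positive multiple of $aa^T$, with $a=M^{-1/2}f$. By Lemma 2, $f$ has a density on this event. The map $f\mapsto a/|a|$ is a diffeomorphism of the sphere, so $a$ almost surely avoids any given hyperplane through $0$. Each variance estimate for the original traits is a positive multiple of the square of a fixed nonzero linear form in $a$. All $k$ of them are therefore positive. ∎

## 3.3. *Departures from the binomial mixture*

*Proof of (b).* Take unit vectors $f,f'$ with nonnegative entries, and the corresponding $a,M$ and $a',M'$. Then $\sum_j a_j^2(\cos\phi_j,\sin\phi_j)=(\cos\psi,\sin\psi)$, so $\sigma(a)=1$ and $M_{ii}=\sum_jc_{ij}a_j^2$. By the Cauchy–Schwarz inequality,
$$\operatorname{Cov}(a^TWa,\,a'^TWa')=\sum_ia_ia_i'\sum_jc_{ij}a_ja_j'\le\sum_ia_ia_i'\sqrt{M_{ii}M'_{ii}}=f^Tf' .$$
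By Slepian's inequality, $S$ is stochastically at least $\max_{f\ge0,\,|f|=1}f^T\zeta$, where $\zeta\sim N(0,I)$. The squared positive part of this maximum is $\sum_i\max(\zeta_i,0)^2$, which has the law of $B_k$. ∎

*Proof of (c).* Fix $f$ and let $X$ have density $\gamma_{\psi(f)}$. The vector $Xf$ has covariance $\frac12(I+ff^T+ee^T)$, so its density at $uf$ is
$$(2\pi)^{-k/2}\,2^{(k-1)/2}(1+m)^{-1/2}e^{-u^2/2}.$$
Given $Xf=uf$, the matrix $Y$ is Gaussian with mean $u(Q-ee^T)$ and a covariance that does not depend on $u$. Hence the conditional mean of $h(Y)$ is asymptotic to $u^{k-1}(1+m)$, uniformly in $f$.

Let $\kappa$ be the average of $(1+m)^{-1/2}$ over the sphere. By (3), $0.97<\kappa\le1$. Lemma 2 gives
$$\mathbb P(T>t)\sim2^{(k-3)/2}\kappa\,\mathbb P(\chi_k^2>t).$$
For $T^*_k$ we have $m=0$ and $\kappa=1$. Also $\mathbb P(B_k>t)\sim2^{-k}\mathbb P(\chi^2_k>t)$. ∎

The constant here is a ratio of volumes, as in the tube method (Kuriki and Takemura, 2001).

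# 4. Dependence on the nuisance parameters

Fix $u>0$ and a nonconstant $\phi\in[0,\omega]^k$. We show that moving all the angles towards a suitable centre strictly increases $\mathbb P(S>u)$. The centre is chosen differently for large and small $u$.

Some identities below are first derived after integration against a smooth test function of $S$. They then hold at every $u>0$, because both sides are continuous in $u$.

## 4.1. *Integration by parts and a moment bound*

Put $L=(I+ee^T)^{-1}$. Applying $Z+\xi Z\xi=X$ to $f$ gives $Zf+\xi Ze=uf$. Separating the components along $f$ and $f^\perp$ yields
$$f^TZf=u-e^TZ_0e,\qquad QZf=-L\xi_0Z_0e .\tag{6}$$

The function $h$ is log-concave, and nondecreasing in the semidefinite order. Its distributional gradient is therefore a measure with positive semidefinite values. Define
$$\Sigma(dY)=\gamma\,\nabla h(dY),\qquad \Gamma=\int\Sigma(dY),\qquad \Gamma'=\int_{Y\succ0}\operatorname{adj}(Y)\,\gamma\,dY .$$
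We write $\Gamma(x,y)=x^T\Gamma y$, and likewise for $\Gamma'$. On $Y\succ 0$ we have $h=\det Y+2u\,e^T\operatorname{adj}(Y)e$. Both terms, extended by zero, are nondecreasing. Hence $0\prec\Gamma'\preceq\Gamma$.

Since $\nabla_Y\log\gamma=Z_0$, every polynomial field $C(Y)$ of symmetric operators satisfies
$$[\operatorname{tr}(Z_0C)]=-[\operatorname{div}C]-\int\operatorname{tr}\{C\,\Sigma(dY)\}.\qquad\text{In particular, }[Z_0]=-\Gamma .\tag{7}$$

**Lemma 3.** *Let $\rho=u+\sqrt{u^2+k+2}$. If $e\ne0$, then*
$$mp\le(\rho+u/8)\,\Gamma(e,e),\qquad \int|Ye|^2\,e^T\Sigma(dY)e\le\rho^2m\,\Gamma(e,e),\qquad \|[Y]\|\le\sqrt2\,\rho\,p .$$

*Proof.* Put $\hat e=e/|e|$. Let $Y_1$ be the compression of $Y$ to $\{e,f\}^\perp$, and let $v$ be the Schur complement of $Y_1$ in $Y$. (Empty determinants equal one.) On $\{Y_1\succ0\}$ define the measures
$$H_0=\det Y_1\,\max(v,0)\,dY,\qquad H_1=\det Y_1\,\mathbf 1\{v>0\}\,dY,\qquad H_2=\det Y_1\,\delta_0(v)\,dY .$$
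Then
$$h\,dY=H_0+2umH_1,\qquad \hat e^T(\nabla h)\hat e=H_1+2umH_2 .\tag{8}$$
Fix $j$, and let $\mathbb E_j$ denote expectation under $\gamma H_j$, normalized to mass one. All moments are finite.

Call a unit vector $b\in f^\perp$ *admissible* if $b=\hat e$ or $b\perp\hat e$. For such $b$, the map
$$Y\mapsto \exp(\tau bb^T/2)\,Y\exp(\tau bb^T/2)$$
multiplies $dY$ by $\exp(\tau k/2)$, and multiplies exactly one of $\det Y_1$ and $v$ by $\exp\tau$. So it multiplies $H_j$ by $\exp(w\tau)$ for some $w\le k/2+1$. Changing variables in $\int\gamma H_j$ and differentiating at $\tau=0$ gives $\mathbb E_j\,b^TZYb=-w$. Since $Z=uI-Y-\xi Z\xi$, this reads
$$\mathbb E_j|Yb|^2=w+u\,\mathbb E_j\,b^TYb-\mathbb E_j\,b^T\xi Z\xi Yb .$$

Write $\|C\|_*=\max_{|x|=1}(\mathbb E_j|Cx|^2)^{1/2}$. Let $y$ be the maximum of $(\mathbb E_j|Yb|^2)^{1/2}$ over admissible $b$. Then
$$\|Y\|_*\le\sqrt2\,y,\qquad \|X\|_*^2\le u^2+2y^2,\qquad \|Z\|_*\le\|X\|_*+\tfrac14\|Z\|_* ,$$
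where the second inequality uses $Y\succeq0$. Consequently
$$y^2\le \tfrac k2+1+y\Big(u+\tfrac13\sqrt{u^2+2y^2}\Big).$$
If $y\ge2u$, the square root is at most $3y/2$, so $y^2\le k+2+2uy$ and $y\le\rho$. If $y<2u$, then $y\le\rho$ trivially.

The second and third claims now follow from (8). For the first, use $v\le\hat e^TY\hat e$ and (3):
$$p=\int(v+2um)\,\gamma H_1\le(\rho+u/8)\int\gamma H_1,\qquad m\int\gamma H_1\le\Gamma(e,e).\qquad∎$$

## 4.2. *Contracting the angles*

Fix $\psi_0\in[\min\phi_i,\max\phi_i]$. Put $D=N_{\psi_0}$ and $\theta=\psi(f)-\psi_0$. Then $|\theta|\le\omega$ and
$$M^{-1/2}DM^{-1/2}=\sin\theta\,I+\cos\theta\,\xi .\tag{9}$$
For small $\tau\ge0$ define $\phi^\tau$ by $\tan(\phi_i^\tau-\psi_0)=\sqrt{1-\tau}\,\tan(\phi_i-\psi_0)$. This vector stays in $[0,\omega]^k$. Let $S^\tau$ be the corresponding variable (1).

**Lemma 4.** *At $\tau=0$,*
$$2\,\frac{d}{d\tau}\mathbb P(S^\tau>u)=\int\Big\{\cos2\theta\;\Gamma(e,e)-\frac{\sin2\theta}{1+m}\,\Gamma(e,\xi_0e)\Big\}\,d\lambda .\tag{10}$$

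*Proof.* Up to factors $r_ir_j$, the profile belonging to $\phi^\tau$ is $c^\tau_{ij}=c_{ij}-\tau D_{ii}D_{jj}$. Couple the matrices by $W^\tau_{ij}=(c_{ij}^\tau/c_{ij})^{1/2}W_{ij}$. Then $S^\tau$ is Lipschitz in $\tau$, with an integrable constant.

On $\{S>0\}$ the maximizer $a$ with $\sigma(a)=1$ is almost surely unique up to sign. So we may differentiate (1) with $a$ fixed:
$$-2\dot S=(Da)^T(W/c)(Da)-u\,(a^TDa)^2 .$$
By (9), $Da=M^{1/2}(\sin\theta\,f+\cos\theta\,e)$. Using (6), we obtain
$$-2\dot S=\sin^2\theta\,(f^TZf-u)+\sin2\theta\,f^TZe+\cos^2\theta\,e^TZe
=\cos2\theta\;e^TZ_0e-\frac{\sin2\theta}{1+m}\,e^T\xi_0Z_0e .$$
For smooth $\eta$ with $\eta'$ compactly supported in $(0,\infty)$, we have $\frac d{d\tau}\mathbb E\eta(S^\tau)=\mathbb E\{\eta'(S)\dot S\}$. By Lemma 2, this means $\frac d{d\tau}\mathbb P(S^\tau>u)=\int[\dot S]\,d\lambda$. Now use $[Z_0]=-\Gamma$. ∎

The first term in (10) is positive. It remains to show that it outweighs the second.

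## 4.3. *Large thresholds*

**Lemma 5.** *If $u\ge3\sqrt k$ and $\psi_0$ is the midpoint of $[\min\phi_i,\max\phi_i]$, then (10) is positive.*

*Proof.* As $\phi$ is nonconstant, $e\neq0$ for almost every $f$. Fix such an $f$, and give $Y$ the density $h\gamma/p$. Let $\bar Y$ be its mean, and put $\hat\Gamma=\Gamma/p$ and $g=\|\hat\Gamma\|$. Since $k+2\le2k\le 2u^2/9$, we have $\rho\le2.11u$.

We first bound the smallest eigenvalue $\ell$ of $Y$ from below. Expand $X_0=Z_0+(\xi_0+ef^T)Z(\xi_0+fe^T)$, and use (6) and (7). This gives
$$\bar Y=u(Q-ee^T)+\hat\Gamma+\xi_0\hat\Gamma\xi_0-R,$$
where
$$R=\xi_0L\xi_0\hat\Gamma ee^T+ee^T\hat\Gamma\xi_0L\xi_0+\hat\Gamma(e,e)\,ee^T .$$
By (3), $\|R\|\le9g/256\le g/28$. Lemma 3 gives $\|\bar Y\|\le3u$. So $\frac{15}{16}u+\frac{27}{28}g\le3u$, that is, $g\le2.14u$. It follows that the smallest eigenvalue of $\bar Y$ on $f^\perp$ is at least $\frac{15}{16}u-g/28\ge0.86u$.

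Let $X'$ have density $\gamma_{\psi(f)}$. The law of $Y$ has a log-concave density with respect to that of $uQ-X'_0$ given $X'f=uf$. The inequalities of Hargé and Jensen give
$$\mathbb E\lambda_{\max}(\bar Y-Y)\le\mathbb E\lambda_{\max}\{X_0'-\mathbb E(X'_0\mid X'f)\}\le\mathbb E\lambda_{\max}(X').$$
For unit vectors $b,b'$, the variance of $b^TX'b-b'^TX'b'$ is at most $\frac54\|bb^T-b'b'^T\|_F^2\le\frac52|b-b'|^2$. By Sudakov–Fernique, $\mathbb E\lambda_{\max}(X')\le\sqrt{5k/2}\le0.53u$. Hence $\mathbb E\ell\ge0.33u$.

Next, for a unit vector $b\in f^\perp$, let $F(\tau)=\int h(Y-\tau bb^T)\,\gamma\,dY$. This is log-concave by Prékopa's theorem, with $F(0)=p$ and $F'(0)=-\Gamma(b,b)$. So $\int_0^\infty F\le p^2/\Gamma(b,b)$. On the other hand, $h(Y-\tau bb^T)\ge(1-\tau/\ell)\,h(Y)$ for $0\le\tau<\ell$. So $\int_0^\infty F\ge p\,\mathbb E\ell/2$. Therefore $\|\Gamma\|\le2p/(0.33u)$, and Lemma 3 gives
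$$m\|\Gamma\|\le\frac{2\,(2.11+0.125)}{0.33}\,\Gamma(e,e)\le14\,\Gamma(e,e).$$
Thus $|\Gamma(e,\xi_0e)|\le\frac12\sqrt{14}\,\Gamma(e,e)$. The choice of $\psi_0$ ensures $|2\theta|\le\omega$, so $|\tan2\theta|\le\frac12$. The integrand in (10) is therefore at least $(1-\sqrt{14}/4)\cos2\theta\;\Gamma(e,e)>0$. ∎

## 4.4. *Small thresholds*

For smaller $u$ we use an averaged estimate. Put $\beta=\sin\theta$, so that $|\beta|\le1/\sqrt5$. By the intermediate value theorem, we can choose $\psi_0\in[\min\phi_i,\max\phi_i]$ so that, at the given $u$,
$$\int\beta p\,d\lambda=0 .\tag{11}$$
Keep this $\psi_0$ fixed, and define
$$\mathcal G=\int\Gamma(e,e)\,d\lambda>0,\qquad \mathcal B=\int\beta^2\operatorname{tr}\Gamma\,d\lambda,\qquad \mathcal V=\int\beta^2p\,d\lambda .$$

We will translate $W$ in directions belonging to $\mathcal P$. By Lemma 2(ii), on almost every plane $W+\mathcal P$ the quantities $S$ and $ff^T$ are smooth wherever $S>0$. For $\dot W=D$, equations (5) and (9) give
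$$\dot u=\sin\theta,\qquad \dot f=(\cos\theta-u\dot\psi)Y^{-1}e+\tfrac12\dot\psi\,e .$$
Combining this with $(1+m)\dot\psi=2e^T\dot f$ yields
$$\dot S=\sin\theta,\qquad h\,\dot\psi=2\cos\theta\;e^T\operatorname{adj}(Y)e,\qquad h\,\dot f=\cos\theta\,(I+ee^T)\operatorname{adj}(Y)e .\tag{12}$$
In particular $|\dot\psi|\le1/u$. Formula (12) holds for the direction $N_{\psi_0}$ with any real $\psi_0$.

The next lemma is an instance of the boundary Poincaré inequality for convex sets (Kolesnikov and Milman, 2018). We derive it directly.

**Lemma 6.** $\frac{15}{16}\mathcal B\le2\mathcal G+u\mathcal V$.

*Proof.* Let $F(\tau,u)=\mathbb P\{S(W+\tau D)\le u\}$. Since $S$ is convex, $F$ is log-concave in $\tau$.

Differentiate $\mathbb E\eta\{S(W+\tau D)\}$, for $\eta$ as in Lemma 4. At $\tau=0$ the first derivative is $\mathbb E(\eta'\beta)$, and the second is $\mathbb E(\eta''\beta^2+\eta'\cos\theta\,\dot\psi)$. By Lemma 2 and (12),
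$$\partial_\tau F=-\int\beta p\,d\lambda,\qquad \partial_\tau^2F=\partial_u\mathcal V-2\int\cos^2\theta\;\Gamma'(e,e)\,d\lambda .$$
At the given $u$ the first derivative vanishes, by (11). Log-concavity then forces $\partial^2_\tau F\le0$, so $\partial_u\mathcal V\le2\mathcal G$.

On the other hand, (6), (7) and (3) give
$$\partial_up=2\Gamma'(e,e)-[\operatorname{tr}Z]=2\Gamma'(e,e)+\operatorname{tr}\Gamma-\Gamma(e,e)-up\ \ge\ \tfrac{15}{16}\operatorname{tr}\Gamma-up .$$
Multiply by $\beta^2$ and integrate. ∎

The next lemma shows that $\psi$ is concentrated. The factor $k$ on its left side is what makes the argument work in every dimension.

**Lemma 7.** $k\mathcal V\le2.4\,(\rho+u/8)\,\mathcal G+(4\rho/15+u/25)\sqrt{\mathcal G\mathcal B}$.

*Proof.* Write $\mathcal Z=[\operatorname{tr}(Z\xi)]$ and $\mathcal T=\int e^T\Sigma(dY)\,\xi_0LYe$.

*Step 1: translation.* Consider the vector field $W\mapsto N_{\psi(W)}$ on $\{S>0\}$, which is tangent to the planes $W+\mathcal P$. By (12) with $\theta=0$, it preserves $S$.

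Its divergence within each plane is zero. Indeed, $\partial_\psi N_\psi=-M_\psi$, so the divergence is minus the derivative of $\psi$ in the direction $M_\psi$. That derivative vanishes by (12) with $\theta=\pi/2$.

The derivative of the log density of $W$ along the field is $-\operatorname{tr}\{(W/c)N_\psi\}=-\operatorname{tr}(Z\xi)$. Let $\vartheta(f)$ be smooth and even, and let $\eta$ be smooth with compact support in $(0,\infty)$. Gaussian integration by parts in each plane gives
$$\mathbb E\{\eta(S)\,\vartheta\operatorname{tr}(Z\xi)\}=\mathbb E\{\eta(S)\,\nabla\vartheta^T\dot f\}.$$
Both sides are integrable, by Lemma 2 and (12). Hence
$$\int\vartheta\,\mathcal Z\,d\lambda=\int\Gamma'\big(e,(I+ee^T)\nabla\vartheta\big)\,d\lambda .\tag{13}$$

*Step 2: rotation.* We compute $\nabla_ep$, the derivative of $p$ along $e$ on the sphere. Rotate $f$ and $Y$ together by $\exp\{\tau(ef^T-fe^T)\}$, which preserves $dY$. Then
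$$\dot f=e,\qquad \dot\psi=\frac{2m}{1+m},\qquad \dot X=Yef^T+fe^TY .$$
In the rotating frame, $e$ has velocity $(1-\dot\psi)\xi_0e$.

Since $\gamma_\psi(X)$ is $(\det M)^{(k+1)/2}$ times the density of $W$ at $M^{1/2}XM^{1/2}$, we have
$$\partial_\psi\log\gamma_\psi=\tfrac{k+1}2\operatorname{tr}\xi-\operatorname{tr}(ZX\xi).$$
Also $\operatorname{tr}(ZX\xi)=u\operatorname{tr}(Z\xi)-\operatorname{tr}(Z_0Y\xi_0)-f^TZYe$. Therefore
$$\nabla_ep=4u(1-\dot\psi)\,\Gamma'(e,\xi_0e)+\dot\psi\Big\{\tfrac{k+1}2\,p\operatorname{tr}\xi-u\mathcal Z+[\operatorname{tr}(Z_0Y\xi_0)]\Big\}-(2-\dot\psi)[f^TZYe].$$

We evaluate the two brackets by (7). The symmetric part of the field $Y\mapsto C_1YC_2$ has divergence $\frac12\{\operatorname{tr}C_1\operatorname{tr}C_2+\operatorname{tr}(C_1C_2^T)\}$.

The symmetric part of $Y\xi_0$ thus has divergence $\frac k2\operatorname{tr}\xi$. Its flow preserves the positive definite cone, and changes $h$ at the rate $h\operatorname{tr}\xi-2u\,e^T\xi_0\operatorname{adj}(Y)e$. So
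$$[\operatorname{tr}(Z_0Y\xi_0)]=-(\tfrac k2+1)\,p\operatorname{tr}\xi+2u\,\Gamma'(e,\xi_0e).$$
By (6), $-f^TZYe=\operatorname{tr}(Z_0\,\xi_0LYee^T)$. So
$$-[f^TZYe]=-\frac12\Big\{m\operatorname{tr}\xi+\frac{1-m}{1+m}\,m_3\Big\}\,p-\mathcal T .$$
Substituting these gives
$$(1+m)\nabla_ep=4u\,\Gamma'(e,\xi_0e)-2um\mathcal Z-2\mathcal T-\Big\{2m\operatorname{tr}\xi+\frac{1-m}{1+m}\,m_3\Big\}\,p .\tag{14}$$

*Step 3: the divergence theorem.* By (4) and (14),
$$(1+m)\operatorname{div}\frac{\beta p\,e}{1-m}=\Big\{\beta\operatorname{tr}\xi+\frac{2m\cos\theta}{1-m}-\frac{\beta m_3}{1+m}\Big\}p+\frac{\beta}{1-m}\big\{4u\,\Gamma'(e,\xi_0e)-2um\mathcal Z-2\mathcal T\big\}.$$
The left side integrates to zero against $\lambda$. To remove $\mathcal Z$, apply (13) with $\vartheta=\beta m/(1-m)$. For this choice, (4) gives
$$(I+ee^T)\nabla\vartheta=\frac{2m\cos\theta}{1-m}\,e+\frac{2\beta}{(1-m)^2}(\xi_0e-m_3e).$$
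The result is
$$\begin{aligned}
-\int\beta\,p\operatorname{tr}\xi\,d\lambda=\int\Big\{&\Big(\frac{2m\cos\theta}{1-m}-\frac{\beta m_3}{1+m}\Big)p-\frac{2\beta\,\mathcal T}{1-m}\\
&-\frac{4um\cos\theta}{1-m}\,\Gamma'(e,e)-\frac{4u\beta}{(1-m)^2}\,\Gamma'(e,m\xi_0e-m_3e)\Big\}\,d\lambda .
\end{aligned}\tag{15}$$

*Step 4: estimates.* The function $\operatorname{tr}\xi=\sum_i\tan(\phi_i-\psi)$ has $\psi$-derivative at most $-k$. By (11), we may subtract its value at $\psi_0$ without changing the left side of (15). That side is therefore at least $k\mathcal V$.

We bound the four terms on the right in turn.

1. The first is at most $\big(\frac{32}{15}+\frac1{2\sqrt5}\big)mp\le2.4\,(\rho+u/8)\,\Gamma(e,e)$, by (3) and Lemma 3.
2. The Cauchy–Schwarz inequality for the positive semidefinite measure $\Sigma$, together with Lemma 3, gives
$$|\mathcal T|\le\tfrac12\Big\{\operatorname{tr}\Gamma\int|Ye|^2\,e^T\Sigma(dY)e\Big\}^{1/2}\le\frac\rho8\sqrt{\Gamma(e,e)\operatorname{tr}\Gamma}.$$
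So the second term contributes at most $(4\rho/15)\sqrt{\mathcal G\mathcal B}$.
3. The third term is nonpositive.
4. The vector $m\xi_0e-m_3e$ is $m$ times the component of $\xi_0e$ orthogonal to $e$. Its length is at most $1/128$. As $\Gamma'\preceq\Gamma$, the fourth term contributes at most $\frac4{128}\big(\frac{16}{15}\big)^2u\sqrt{\mathcal G\mathcal B}\le(u/25)\sqrt{\mathcal G\mathcal B}$. ∎

**Lemma 8.** *If $0<u\le3\sqrt k$ and $\psi_0$ satisfies (11), then (10) is positive.*

*Proof.* Here $\rho\le(3+\sqrt{11})\sqrt k$, so $u\rho\le19k$ and $u^2\le9k$. Lemma 7 gives $u\mathcal V\le49\,\mathcal G+5.5\sqrt{\mathcal G\mathcal B}$. By Lemma 6, the ratio $x=\sqrt{\mathcal B/\mathcal G}$ satisfies $\frac{15}{16}x^2\le51+5.5x$. Hence $x<11$.

For each $f$, choose an interval $[d-\frac14,d+\frac14]$ containing the diagonal entries of $\xi$. Then
$$\xi_0e=2d\,e+e',\qquad e'=Q\{(\xi-dI)^2-\tfrac1{32}I\}f,\qquad |e'|\le\tfrac1{32}.$$
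Since $\psi_0$ lies between the extreme angles, the interval also contains $-\tan\theta$. With $z=|\tan\theta|$, this gives $d\operatorname{sign}\theta\le\frac14-z$. Therefore
$$\cos2\theta-\frac{2d\sin2\theta}{1+m}\ \ge\ \frac{1-z^2-z(1-4z)/(1+m)}{1+z^2}\ \ge\ \frac{1-z+2z^2}{1+z^2}\ \ge\ \frac34 .$$
The last step holds because $5z^2-4z+1>0$. Also
$$|\sin2\theta\;\Gamma(e,e')|\le\tfrac1{16}|\beta|\sqrt{\Gamma(e,e)\operatorname{tr}\Gamma}.$$
So (10) is at least $\frac34\mathcal G-\frac1{16}\sqrt{\mathcal G\mathcal B}>\frac1{16}\mathcal G>0$. ∎

## 4.5. *The least favourable nuisance parameters*

We finish by arguing at an extremal covariance, as Mulgund (2026) does for a different Gaussian comparison.

*Proof of (a).* Fix $u>0$. The continuous function $\phi\mapsto\mathbb P(S>u)$ attains its maximum on $[0,\omega]^k$. By Lemmas 4, 5 and 8, it can be strictly increased within this cube from every nonconstant $\phi$. So every maximizer is constant.

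At every constant $\phi$ its value is $\mathbb P(T_k^*>u^2)$. This proves the inequality and its strictness for $t=u^2>0$. The case $t=0$ follows by letting $u\downarrow0$. Lemma 1 translates the condition on $\phi$ into proportionality of $G$ and $E$. ∎

# 5. Proposed method for calculating P values

## 5.1. *Method*

STEP 1: Compute the observed value $t$ of LRT.

STEP 2: If $t>0$, report $\mathbb P(T_k^*>t)$. If $t=0$, report $1$.

By part (a), this P value is asymptotically valid for all positive definite $G$ and $E$. No smaller function of $t>0$ has that property, because the bound is attained. The same table serves for every sibship size and every level of marker information allowed in Section 2.1.

The distribution function of the largest GOE eigenvalue is an explicit Pfaffian (Chiani, 2014), so no simulation is needed. For two traits, with $\Phi$ the standard normal distribution function,
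$$\mathbb P(T_2^*>t)=1-\Phi(\sqrt{2t})+2^{-1/2}e^{-t/2}\,\Phi(\sqrt t).$$

## 5.2. *Comparison with earlier critical values*

Table 1. Critical values from the binomial mixture and from the least favourable distribution. Every true asymptotic critical value lies between the two.

| | $B_k$, $\alpha=0.05$ | $T_k^*$, $\alpha=0.05$ | $B_k$, $\alpha=0.01$ | $T_k^*$, $\alpha=0.01$ |
|---|---|---|---|---|
| $k=2$ | 4.23 | 5.30 | 7.29 | 8.52 |
| $k=3$ | 5.43 | 7.70 | 8.75 | 11.26 |
| $k=4$ | 6.50 | 10.00 | 10.02 | 13.84 |

The theorem also provides a check on simulations. For $k=4$ we have $\mathbb P(T_4^*>1)=0.900$. In Table 3 of Han and Chang (2008), seven of the ten models give estimates of $\mathbb P(T>1)$ between 0.896 and 0.906, consistent with this bound. The three models flagged there as different give 0.916 to 0.941. By part (a), an upward shift of this kind cannot be a feature of the limiting distribution.

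# 6. Discussion

The asymptotic null distribution of the pleiotropic linkage test lies between two distributions that depend only on the number of traits. The lower one is the binomial mixture. In the far tail it understates P values by a factor close to $2^{3(k-1)/2}$, which is about 64 for five traits. The upper one is the GOE distribution. It is attained, and its far tail is accurate to about 3% for all nuisance parameters.

The results concern a single test position, fixed $k$, and fixed positive definite $G$ and $E$. Part (c) is a limiting statement, and does not bound the relative error at every threshold.

The proof of (a) uses two features of the model: the matrix $(c_{ij})$ has rank at most two, and the angles differ by at most $\arctan\frac12$. Samples that mix sibship sizes, and general pedigrees, need not have this structure. We do not know for which of those designs the GOE distribution remains least favourable.
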